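\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\map}[1]{\mathcal{#1}}

\begin{document}

\title{Which noisy channels have a useful partner in a superposition of causal orders?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two channels that block quantum information can sometimes transmit it when they act in a superposition of their two orders. Here we fix one channel, on a system of arbitrary finite dimension, and ask whether some second channel makes the combination useful. For entanglement-breaking partners we give a complete answer. Some such partner enables entanglement distillation, with two-way classical communication, if and only if the fixed channel is not a mixture of the identity and white noise. A yes-no measurement followed by a state preparation then suffices. When arbitrary partners are allowed there are no exceptions: every channel, including the completely depolarizing one, distributes entanglement at a two-way assisted rate above a small universal constant. Finally, in dimension three or more, a channel that resets its input to a fixed pure state has a partner of zero quantum capacity with which the quantum capacity is positive even without assistance.
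\end{abstract}

\maketitle

{\em Introduction.} A communication line is no better than its worst link. If one link destroys entanglement, or forgets its input altogether, then so does the whole line, whatever the other links do. This bottleneck principle presupposes that the links are traversed in a definite order.

The quantum SWITCH \cite{switch} lets a qubit control the order of two channels. A receiver who holds this qubit can obtain classical information through two completely depolarizing channels \cite{ESC}. Salek, Ebler, and Chiribella \cite{SEC} showed that the bottleneck principle fails for quantum information too. In their example, two completely dephasing qubit channels deliver an intact qubit, with a herald, one time in four. They also pointed out that two completely depolarizing channels cannot do this.

Later work added to both lists. On the positive side, a certain entanglement-breaking Pauli channel becomes perfect when switched with a copy of itself \cite{perfect}. Other families of channels switched with copies of themselves, possibly after further processing, were studied in Refs.~\cite{mitra,wu}, and pairs of pure-loss channels in Ref.~\cite{marconi}. On the negative side, the SWITCH of two channels with constant output is always entanglement-breaking \cite[Theorem 3]{perfect}, and two partially depolarizing channels obey the bottleneck inequality \cite{CWC}. Entanglement has been shown to cross completely depolarizing channels in a superposition of cyclic orders, but this takes at least $d+2$ channels in dimension $d$ \cite{CWC}.

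These examples do not say which of the two channels is responsible for a success or a failure. Suppose that one channel is given, and that we may choose the other, which we call its {\em partner}. For which channels does a useful partner exist? In particular, what separates dephasing from depolarization?

In this Letter we show that depolarization is the only exception. Every channel that is not a mixture of the identity and white noise has an entanglement-breaking partner with which entanglement can be distilled, using two-way classical communication. For the mixtures, every entanglement-breaking partner leaves the combination entanglement-breaking. We then widen the class of partners. White noise can be crossed with the help of amplitude damping, although no unital partner makes distillation possible. In fact, with unrestricted partners, a positive two-way assisted rate can be guaranteed independently of the channel and of the dimension.

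Our last result needs no classical communication. In dimension at least three, a channel that replaces its input with a fixed pure state acquires positive quantum capacity when switched with a suitable channel of zero quantum capacity. Hence the no-go theorem of Ref.~\cite{perfect} needs both channels to be constant: one constant channel does not rule out quantum communication.

\medskip

{\em Preliminaries.} The channels $\map E$ and $\map F$ map a system of dimension $2\le d<\infty$ to itself, and have Kraus operators $\{E_i\}$ and $\{F_j\}$. We write $\map E^\dag$ for the adjoint of $\map E$, and $\psi$ for the projector on a unit vector $|\psi\>$. Logarithms are in base 2. With the order qubit in the state $|+\>$, the quantum SWITCH produces the channel
\begin{equation}\label{switch}
\map S(\map E,\map F)(\rho)=\sum_{i,j}W_{ij}\,\rho\, W_{ij}^\dag\,,\qquad
W_{ij}=\frac{E_iF_j\otimes|0\>+F_jE_i\otimes|1\>}{\sqrt2}\,.
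\end{equation}
This channel does not depend on the choice of Kraus operators, and is affine in each argument. As in Ref.~\cite{SEC}, only the receiver has access to the order qubit, and no entanglement is shared in advance.

We denote by $Q$ the unassisted quantum capacity, and by $Q_2\le P_2$ the quantum and secret-key capacities assisted by two-way public communication. We use the following standard facts.
\begin{itemize}
\item A channel is entanglement-breaking if and only if it has Kraus operators of rank one \cite{HSR}. Such channels have $Q_2=P_2=0$ \cite{TGW}.
\item A channel is PPT if its Choi operator has positive partial transpose. Such channels have $Q_2=0$ \cite{bound}.
\item A channel is antidegradable if its output can be produced from its environment. Such channels have $Q=0$, by no-cloning, and remain antidegradable when preceded by any other channel.
\item For every input $\rho$ one has $Q(\map N)\ge H(\map N(\rho))-H(\map N^{\rm c}(\rho))$, where $\map N^{\rm c}$ is the channel to the environment and $H$ is the von Neumann entropy \cite{devetak}.
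\end{itemize}
Replacing $|+\>$ with another state $\omega$ amounts to multiplying the matrix of the order qubit entrywise by $2\omega$, which is a completely positive operation. Therefore, whenever $\map S(\map E,\map F)$ is entanglement-breaking or PPT, the same holds for every state of the order qubit.

We call a channel {\em depolarizing} if it is of the form
\begin{equation}\label{depol}
\map D_\lambda(\rho)=\lambda\,\rho+(1-\lambda)\Tr[\rho]\,\frac Id\,,\qquad 0\le\lambda\le1\,.
\end{equation}
Note that negative values of $\lambda$ are excluded. The completely depolarizing channel, or white noise, is $\map D_0$.

To detect entanglement, pick two input vectors $|x_0\>,|x_1\>$ and two output vectors $|y_b\>=|p_b\>|0\>+|q_b\>|1\>$, $b\in\{0,1\}$. They need not be normalized or orthogonal. Collect the transition amplitudes into four vectors $w_{ab}$, with components
\begin{equation}\label{amplitudes}
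w_{ab}(i,j)=\sqrt2\,\<y_b|W_{ij}|x_a\>=\<p_b|E_iF_j|x_a\>+\<q_b|F_jE_i|x_a\>\,.
\end{equation}

\begin{lemma}\label{test}
If $|\<w_{10},w_{01}\>|>\|w_{00}\|\,\|w_{11}\|$, then $Q_2(\map S(\map E,\map F))>0$.
\end{lemma}

{\bf Proof.} The sender prepares a state proportional to $|0\>|x_0\>+|1\>|x_1\>$ and transmits the second system. The receiver applies a filter proportional to $|0\>\<y_0|+|1\>\<y_1|$. With non-zero probability they obtain a two-qubit state $\tau$ with entries $\<ab|\tau|a'b'\>\propto\<w_{a'b'},w_{ab}\>$. By hypothesis, the partial transpose of $\tau$ has a negative minor on the span of $|00\>$ and $|11\>$. Hence $\tau$ is entangled, and every entangled state of two qubits is distillable \cite{HHH}. \qed

\medskip

The test is simplest when the two orders interfere so that $w_{00}=0$. In that case any non-zero value of $\<w_{10},w_{01}\>$ is enough.

\medskip

{\em Entanglement-breaking partners.} Consider the channel that checks whether the system is in the state $|\psi\>$, and then prepares $|u\>$ if the answer is yes and $|v\>$ if the answer is no:
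\begin{equation}\label{yesno}
\map F(\rho)=\Tr[\psi\rho]\;|u\>\<u|+\Tr[(I-\psi)\rho]\;|v\>\<v|\,.
\end{equation}
Only one classical bit passes from its input to its output. Nevertheless, these channels settle our question for all entanglement-breaking partners.

\begin{theorem}\label{dichotomy}
Let $\map E$ be a channel in dimension $d\ge2$.
\begin{enumerate}
\item[(a)] If $\map E$ is not depolarizing, then $Q_2(\map S(\map E,\map F))>0$ for some $\map F$ of the form (\ref{yesno}).
\item[(b)] If $\map E$ is depolarizing, then $\map S(\map E,\map F)$ is entanglement-breaking for every entanglement-breaking $\map F$.
\end{enumerate}
\end{theorem}

{\bf Proof of (a).} Assume that $Q_2(\map S(\map E,\map F))=0$ for every channel (\ref{yesno}). We show in three steps that $\map E$ is depolarizing.

The channel (\ref{yesno}) has Kraus operators $F_0=|u\>\<\psi|$ and $F_j=|v\>\<e_j|$ for $1\le j<d$, where $\{|e_j\>\}$ is an orthonormal basis of the complement of $|\psi\>$. When $|u\>$ and $|v\>$ are linearly independent, there is a vector $|z\>$ with $\<z|u\>=1$ and $\<z|v\>=0$. Then
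\begin{equation}\label{rules}
F_j|\psi\>=\delta_{j0}\,|u\>\,,\qquad \<z|F_j=\delta_{j0}\,\<\psi|\,.
\end{equation}

{\em Step 1: transition probabilities.} Fix $|\psi\>$, and define $M=\map E^\dag(\psi)\ge0$ and $f(u)=\<u|M|u\>=\<\psi|\map E(u)|\psi\>$. Choose
\[
|x_0\>=|u\>\,,\qquad |x_1\>=|\psi\>\,,\qquad |y_0\>=|\psi\>|0\>\,,\qquad |y_1\>=|z\>|1\>\,.
\]
Equations (\ref{amplitudes}) and (\ref{rules}) give
\[
w_{01}(i,j)=w_{10}(i,j)=\delta_{j0}\<\psi|E_i|u\>\,,\qquad
w_{11}(i,j)=\delta_{j0}\<\psi|E_i|\psi\>\,,\qquad
w_{00}(i,j)=\<\psi|E_iF_j|u\>\,.
\]
Thus $\<w_{10},w_{01}\>=f(u)$, $\|w_{11}\|^2=f(\psi)$, and $\|w_{00}\|^2=\<\psi|\map E(\map F(u))|\psi\>$. By our assumption and Lemma \ref{test},
\begin{equation}\label{key}
f(u)^2\le f(\psi)\,\Big[\,|\<\psi|u\>|^2 f(u)+\big(1-|\<\psi|u\>|^2\big)\,f(v)\Big]\,.
\end{equation}
By continuity, this holds for all unit vectors $|u\>$ and $|v\>$.

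Put $m=f(\psi)$, and choose $|v\>$ so that $f(v)=h$, the smallest eigenvalue of $M$. Since $h\le f(u)$, Eq.~(\ref{key}) implies $f(u)\le m$ for every $|u\>$. So $|\psi\>$ is an eigenvector of $M$ with the largest eigenvalue.

Now let $|e\>\perp|\psi\>$ be a unit eigenvector of $M$ with eigenvalue $g$, and take $|u\>=\sqrt{1-\theta}\,|\psi\>+\sqrt\theta\,|e\>$. Then $f(u)=m-\theta(m-g)$, and for small $\theta>0$ Eq.~(\ref{key}) reads
\[
m^2-2\theta m(m-g)\le m^2-\theta m(m-g)-\theta m(m-h)+O(\theta^2)\,.
\]
Hence $m(g-h)\le0$. If $m>0$ this forces $g=h$, and if $m=0$ then $M=0$. In both cases
\begin{equation}\label{twolevel}
\map E^\dag(\psi)=\lambda(\psi)\,\psi+h(\psi)\,I\,,\qquad \lambda(\psi)\ge0\,,\quad h(\psi)\ge0\,.
\end{equation}

{\em Step 2: $\lambda(\psi)$ is constant.} Consider the linear map sending an operator $X$ to the traceless part of $\map E^\dag(X)$. By Eq.~(\ref{twolevel}) and $\map E^\dag(I)=I$, the operator $\psi-I/d$ is an eigenvector of this map with eigenvalue $\lambda(\psi)$. So $\lambda(\psi)$ takes finitely many values. It is also continuous, being the difference between the largest and the smallest eigenvalue of $\map E^\dag(\psi)$. The unit sphere is connected, and therefore $\lambda(\psi)$ is a constant $\lambda\ge0$.

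Since the projectors $\psi$ span all operators, $\map E^\dag(X)=\lambda X+\Tr[\Omega X]\,I$ for some operator $\Omega$. Here $\Omega\ge0$, because $\<\psi|\Omega|\psi\>=h(\psi)\ge0$. Equivalently,
\begin{equation}\label{biased}
\map E(\rho)=\lambda\,\rho+\Tr[\rho]\,\Omega\,,\qquad \Tr\Omega=1-\lambda\ge 0\,.
\end{equation}

{\em Step 3: $\Omega$ is proportional to the identity.} Let $|\psi\>$ and $|\phi\>$ be orthonormal. Take $|u\>=|\psi\>$, $|v\>=(|\psi\>+|\phi\>)/\sqrt2$, $|z\>=|\psi\>-|\phi\>$, and $|e_1\>=|\phi\>$. Choose
\[
|x_0\>=|\psi\>\,,\qquad |x_1\>=|\phi\>\,,\qquad |y_0\>=|\psi\>|0\>-|z\>|1\>\,,\qquad |y_1\>=|\phi\>|1\>\,.
\]
By Eq.~(\ref{rules}), the two orders cancel in $w_{00}$, so that $w_{00}=0$. Moreover,
\[
w_{10}(i,j)=\delta_{j1}\<\psi|E_i|v\>-\delta_{j0}\<\psi|E_i|\phi\>\,,\qquad
w_{01}(i,0)=0\,,\qquad w_{01}(i,1)=\frac{\<\phi|E_i|\psi\>}{\sqrt2}\,.
\]
Using Eq.~(\ref{biased}), we obtain
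\begin{equation}\label{offdiag}
\<w_{10},w_{01}\>=\frac1{\sqrt2}\,\<\phi|\,\map E\big(|\psi\>\<v|\big)\,|\psi\>=\frac12\,\<\phi|\Omega|\psi\>\,.
\end{equation}
By Lemma \ref{test} this must vanish for all orthonormal pairs. Hence $\Omega\propto I$ and $\map E=\map D_\lambda$. \qed

\medskip

{\bf Proof of (b).} The channel $\map S(\map D_1,\map F)$ is $\map F$ together with a fixed state of the order qubit, so it is entanglement-breaking. As $\map S$ is affine, it remains to treat $\map D_0$. Its Kraus operators satisfy $\sum_iE_iXE_i^\dag=\Tr[X]\,I/d$. Written in blocks with respect to the order qubit, Eq.~(\ref{switch}) becomes
\begin{equation}\label{white}
\map S(\map D_0,\map F)(\rho)=\frac1{2d}
\begin{pmatrix}
\Tr[\rho]\,I & \sum_j\Tr[F_j\rho]\,F_j^\dag\\[2pt]
\sum_j\Tr[F_j^\dag\rho]\,F_j & \Tr[\rho]\,\map F(I)
\end{pmatrix}.
\end{equation}
For entanglement-breaking $\map F$ we can take $F_j=\sqrt{r_j}\,|c_j\>\<m_j|$, with unit vectors $|c_j\>,|m_j\>$ and $\sum_jr_j|m_j\>\<m_j|=I$. Define an isometry $T_j$ from a qubit to the output space by $T_j|0\>=|m_j\>|0\>$ and $T_j|1\>=|c_j\>|1\>$. Comparing blocks gives
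\[
\map S(\map D_0,\map F)(\rho)=\sum_j\frac{r_j}{2d}\;T_j\,\map M_{|c_j\>\<m_j|}(\rho)\,T_j^\dag\,,\qquad
\map M_A(\rho):=\begin{pmatrix}\Tr[\rho]&\Tr[A\rho]\\ \Tr[A^\dag\rho]&\Tr[\rho]\end{pmatrix}.
\]
If $A=\sum_ke^{i\alpha_k}|k\>\<k|$ is unitary, then $\map M_A$ measures the basis $\{|k\>\}$ and prepares the unnormalized vector $|0\>+e^{-i\alpha_k}|1\>$. Every contraction is a convex combination of unitaries, so $\map M_A$ is entanglement-breaking whenever $\|A\|\le1$. This applies to each term of the sum. \qed

\medskip

In particular, every entanglement-breaking channel other than a depolarizing one belongs to a pair of entanglement-breaking channels whose SWITCH distributes entanglement. The same classification holds for secret key, since part (a) gives $P_2>0$ and part (b) gives $P_2=0$. Equation (\ref{offdiag}) provides a simple qubit example. Let $\map E$ discard its input and prepare $|+\>$. Let $\map F$ measure the computational basis, preparing $|0\>$ on outcome 0 and $|+\>$ on outcome 1. Then $\<1|\Omega|0\>\ne0$, and the pair distributes entanglement.

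The completely dephasing channels of Ref.~\cite{SEC} are often adequate partners too. Let $\map F$ dephase in a basis containing $|\psi\>$ and $|\phi\>$, and choose $|x_0\>=|\psi\>$, $|x_1\>=|\phi\>$, $|y_0\>=|\psi\>(|0\>-|1\>)$, and $|y_1\>=|p\>|0\>$, with $|p\>$ arbitrary. Then $w_{00}=0$ and $\<w_{10},w_{01}\>=-\<p|\map E(|\psi\>\<\phi|)|\psi\>$. Thus $Q_2>0$ whenever $\map E(|\psi\>\<\phi|)|\psi\>\neq0$. If $\map E$ dephases in a basis $\{|k\>\}$, this vector equals $\sum_k\<k|\psi\>^2\<\phi|k\>\,|k\>$, which is non-zero as soon as some $|k\>$ overlaps both $|\psi\>$ and $|\phi\>$. So any two distinct completely dephasing channels, in any finite dimension, have a SWITCH with $Q_2>0$.

\medskip

{\em Heralded entanglement through an arbitrary channel.} We now turn to the channels left out by Theorem \ref{dichotomy}. For white noise, a better-behaved partner need not help: if $\map F$ is unital, for instance unitary, then $\map S(\map D_0,\map F)$ is PPT (Proposition \ref{unital} in the Appendix). What does help is dissipation.

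\begin{proposition}\label{damping}
For every channel $\map E$ other than the identity, there are antidegradable channels $\map F$, arbitrarily close to a constant channel, such that $Q_2(\map S(\map E,\map F))>0$.
\end{proposition}

{\bf Proof.} Some pure state is not fixed by $\map E$. Hence there are orthonormal vectors $|\psi\>,|\phi\>$ with $\<\phi|\map E(\psi)|\phi\>>0$. Complete them to a basis with vectors $|e_j\>$, $2\le j<d$. For $0<t<1$ and $s=\sqrt{1-t^2}$, define
\[
F_0=|\psi\>\<\psi|+t\,|\phi\>\<\phi|\,,\qquad F_1=s\,|\psi\>\<\phi|\,,\qquad F_j=|\psi\>\<e_j|\quad(j\ge2)\,.
\]
This channel first maps the system into a qubit and then applies amplitude damping with decay probability $s^2$. It is antidegradable for $s^2\ge1/2$ \cite{GF}, and it tends to a constant channel as $t\to0$. Choose
\[
|x_0\>=|\psi\>\,,\qquad |x_1\>=|\phi\>\,,\qquad |y_0\>=|\phi\>\big(t|0\>-|1\>\big)\,,\qquad |y_1\>=|\psi\>\big(|0\>-|1\>\big)\,.
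\]
From $F_j|\psi\>=\delta_{j0}|\psi\>$ and $\<\phi|F_j=\delta_{j0}\,t\,\<\phi|$ we get $w_{00}=0$. Furthermore, $w_{01}(i,0)=0$ and $w_{10}(i,j)=0$ for $j\ge2$, while
\[
w_{01}(i,1)=-s\,\<\phi|E_i|\psi\>\,,\qquad w_{10}(i,1)=ts\,\<\phi|E_i|\psi\>\,.
\]
Therefore $\<w_{10},w_{01}\>=-ts^2\<\phi|\map E(\psi)|\phi\>\ne0$, and Lemma \ref{test} applies. \qed

\medskip

The mechanism is an interference between two histories. In one, the particle enters in $|\psi\>$, is excited to $|\phi\>$ by the noise, and then decays. In the other, it enters in $|\phi\>$, decays first, and is then excited by the noise. In both histories the noise makes the transition $|\psi\>\to|\phi\>$ and the partner makes the transition $|\phi\>\to|\psi\>$. The environments therefore hold the same record, although the inputs differ and so do the outputs.

With weak damping, the receiver can select these two histories almost perfectly. The trade of probability for fidelity is familiar from single-photon heralding \cite{cabrillo} and from quasidistillation \cite{quasi}. Here it can be made uniform over all channels and all dimensions.

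\begin{theorem}\label{uniform}
Let $\map E$ be a channel in dimension $d\ge2$, and let $0<\epsilon\le1/2$. There is a channel $\map F$, with at most two Kraus operators, for which one use of $\map S(\map E,\map F)$ and a measurement by the receiver herald a two-qubit state $\tau$ with
\[
\<\Phi|\tau|\Phi\>\ge1-\epsilon\,,\qquad |\Phi\>=\frac{|00\>+|11\>}{\sqrt2}\,,
\]
with probability at least $(\epsilon/3)^5$. Consequently, every channel $\map E$ has a partner $\map F$ with $Q_2(\map S(\map E,\map F))\ge4\times10^{-8}$.
\end{theorem}

The proof is in the Appendix. In this theorem the partner is either the identity or a weak damping channel, and is not required to have zero capacity. We have not optimized the constants. For a constant channel $\map E$, no partner reaches $\epsilon=0$ in a single use, and no partner gives a rate above $1/2$ (Proposition \ref{limits}).

\medskip

{\em Quantum capacity through a constant channel.} So far the sender and the receiver have relied on two-way classical communication. We now show that a constant channel can also be crossed without it.

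\begin{theorem}\label{reset}
Let $d\ge3$, and let $\map E(\rho)=\Tr[\rho]\,|a\>\<a|$ for a unit vector $|a\>$. There is an antidegradable channel $\map F$ such that $Q(\map S(\map E,\map F))>0$.
\end{theorem}

{\bf Proof.} Put $\mu=9/10$, and choose an orthonormal basis in which $|a\>=\sqrt\mu\,|0\>+\sqrt{1-\mu}\,|2\>$. Take $E_i=|a\>\<i|$ and
\begin{equation}\label{qutrit}
F_0=|0\>\<0|-\frac{|1\>\<1|}{\sqrt2}\,,\qquad F_1=\frac{|0\>\<1|}{\sqrt2}+|1\>\<2|\,.
\end{equation}
For $d=3$, the isometry $\sum_jF_j\otimes|j\>$ maps the three basis vectors to $|00\>$, $(|01\>-|10\>)/\sqrt2$, and $|11\>$. After a sign flip of $|1\>$ on the output, all three are symmetric under exchange of output and environment. Hence $\map F$ is antidegradable.

For $d>3$, add the Kraus operators $|0\>\<k|$ for $3\le k<d$. The result is the qutrit channel preceded by another channel, so it is still antidegradable. The added operators annihilate $|0\>$, $|1\>$, and $|a\>$, and play no role below.

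Let $\map N=\map S(\map E,\map F)$, with isometry $V=\sum_{i,j}W_{ij}\otimes|ij\>$. Introduce the orthonormal output vectors $|A\>=|a\>|0\>$, $|B\>=|0\>|1\>$, and $|C\>=|1\>|1\>$, where the second factor is the order qubit. Since $F_0|a\>=\sqrt\mu\,|0\>$ and $F_1|a\>=\sqrt{1-\mu}\,|1\>$, we have
\begin{align}
\sqrt2\,V|0\>&=\big(|A\>+\sqrt\mu\,|B\>\big)|00\>+\sqrt{1-\mu}\;|C\>|01\>\,,\label{V0}\\
\sqrt2\,V|1\>&=\Big(-\frac{|A\>}{\sqrt2}+\sqrt\mu\,|B\>\Big)|10\>+\frac{|A\>}{\sqrt2}\,|01\>+\sqrt{1-\mu}\;|C\>|11\>\,.\label{V1}
\end{align}

We evaluate the coherent information on $\rho_\epsilon=(1-\epsilon)|0\>\<0|+\epsilon|1\>\<1|$ by the log-singularity method of Refs.~\cite{LW,siddhu,SD}. For density matrices $\alpha$ and $\beta$, with $\Pi$ the projector on the kernel of $\alpha$,
\begin{equation}\label{logsing}
H\big((1-\epsilon)\alpha+\epsilon\beta\big)=H(\alpha)+\Tr[\Pi\beta]\;\epsilon\log\frac1\epsilon+O(\epsilon)\,.
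\end{equation}
Indeed, the positive eigenvalues of $\alpha$ move by $O(\epsilon)$. By first-order perturbation theory, its zero eigenvalues become $\epsilon\kappa_n+O(\epsilon^2)$, where the $\kappa_n$ are the eigenvalues of $\Pi\beta\Pi$ on the kernel.

On input $|0\>$, the state of the environment has support spanned by $|00\>$ and $|01\>$. By Eq.~(\ref{V1}), the weight outside this support on input $|1\>$ is $k_{\rm env}=3/4$.

On input $|0\>$, the state of the receiver has support spanned by $|A\>+\sqrt\mu\,|B\>$ and $|C\>$. Within the span of $|A\>,|B\>,|C\>$, the only direction orthogonal to this support is $(\sqrt\mu\,|A\>-|B\>)/\sqrt{1+\mu}$. Its weight on input $|1\>$ is
\[
k_{\rm rec}=\frac{\mu}{2(1+\mu)}\left[\Big(1+\frac1{\sqrt2}\Big)^2+\frac12\right]=\frac9{19}\Big(1+\frac1{\sqrt2}\Big)>\frac45\,.
\]
The receiver and the environment have equal entropies at $\epsilon=0$, because $V|0\>$ is pure. Equation (\ref{logsing}) then gives
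\[
H(\map N(\rho_\epsilon))-H(\map N^{\rm c}(\rho_\epsilon))=(k_{\rm rec}-k_{\rm env})\,\epsilon\log\frac1\epsilon+O(\epsilon)\,,
\]
which is positive for sufficiently small $\epsilon$. \qed

\medskip

The rate certified by this argument is very small. The effect is nonetheless stable: the coherent information of a fixed input is continuous in the channel, so the same partner works for every channel sufficiently close to $\map E$.

\medskip

{\em Conclusions.} We have determined which finite-dimensional channels can distribute entanglement, with two-way classical communication, when switched with a suitable entanglement-breaking partner. They are all the channels except the mixtures of the identity and white noise. The contrast between dephasing and depolarization found in Ref.~\cite{SEC} is thus due to a special property of depolarization. With unrestricted partners the exception disappears, and a positive assisted rate is guaranteed for every channel. For pure-state resets in dimension at least three, even the unassisted quantum capacity can be made positive.

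These results separate channels that are interchangeable in a definite order. Any constant channel can be turned into any other by post-processing. Inside the SWITCH, however, every constant channel except white noise has a useful entanglement-breaking partner. Our statements concern the SWITCH itself, and we make no claim of an advantage over other coherently controlled arrangements of channels, such as those of Refs.~\cite{guerin,abbott}. Two questions remain open: the best universal rate in Theorem \ref{uniform}, and whether some partner gives white noise a positive unassisted quantum capacity.

\begin{thebibliography}{99}
\bibitem{switch} G. Chiribella, G. M. D'Ariano, P. Perinotti, and B. Valiron, Phys. Rev. A {\bf 88}, 022318 (2013).
\bibitem{ESC} D. Ebler, S. Salek, and G. Chiribella, Phys. Rev. Lett. {\bf 120}, 120502 (2018).
\bibitem{SEC} S. Salek, D. Ebler, and G. Chiribella, arXiv:1809.06655.
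\bibitem{perfect} G. Chiribella, M. Banik, S. S. Bhattacharya, T. Guha, M. Alimuddin, A. Roy, S. Saha, S. Agrawal, and G. Kar, New J. Phys. {\bf 23}, 033039 (2021). Theorem numbering follows the preprint arXiv:1810.10457.
\bibitem{mitra} A. Mitra, H. Badhani, and S. Ghosh, Phys. Scr. {\bf 98}, 045101 (2023).
\bibitem{wu} Z. Wu, J. Fullwood, Z. Ma, S. Zhou, Q. Zhao, and G. Chiribella, arXiv:2407.02726.
\bibitem{marconi} C. Marconi, arXiv:2611.27548.
\bibitem{CWC} G. Chiribella, M. Wilson, and H. F. Chau, Phys. Rev. Lett. {\bf 127}, 190502 (2021).
\bibitem{HSR} M. Horodecki, P. W. Shor, and M. B. Ruskai, Rev. Math. Phys. {\bf 15}, 629 (2003).
\bibitem{TGW} M. Takeoka, S. Guha, and M. M. Wilde, IEEE Trans. Inf. Theory {\bf 60}, 4987 (2014).
\bibitem{bound} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. {\bf 80}, 5239 (1998).
\bibitem{devetak} I. Devetak, IEEE Trans. Inf. Theory {\bf 51}, 44 (2005).
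\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. {\bf 78}, 574 (1997).
\bibitem{GF} V. Giovannetti and R. Fazio, Phys. Rev. A {\bf 71}, 032314 (2005).
\bibitem{cabrillo} C. Cabrillo, J. I. Cirac, P. Garc\'ia-Fern\'andez, and P. Zoller, Phys. Rev. A {\bf 59}, 1025 (1999).
\bibitem{quasi} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. A {\bf 60}, 1888 (1999).
\bibitem{LW} D. Leung and J. Watrous, Quantum {\bf 1}, 28 (2017).
\bibitem{siddhu} V. Siddhu, Nat. Commun. {\bf 12}, 5750 (2021).
\bibitem{SD} S. Singh and N. Datta, npj Quantum Inf. {\bf 8}, 50 (2022).
\bibitem{guerin} P. Allard Gu\'erin, G. Rubino, and \v C. Brukner, Phys. Rev. A {\bf 99}, 062317 (2019).
\bibitem{abbott} A. A. Abbott, J. Wechs, D. Horsman, M. Mhalla, and C. Branciard, Quantum {\bf 4}, 333 (2020).
\bibitem{KL} E. Knill and R. Laflamme, Phys. Rev. A {\bf 55}, 900 (1997).
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A {\bf 54}, 3824 (1996).
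\end{thebibliography}

\appendix

\section{Uniform heralding}

Here we prove Theorem \ref{uniform}. Let $\delta=\max_\psi\big(1-\<\psi|\map E(\psi)|\psi\>\big)$. We distinguish two cases.

\medskip

{\em Case 1: $\delta\le2\epsilon/3$.} Take the identity as the partner. The sender transmits half of $|\Phi\>$ in a two-dimensional subspace, and the receiver projects on that subspace. Let $A_i$ be the compression of $E_i$ to the subspace. The unnormalized output has overlap $F_{\rm e}=\sum_i|\Tr A_i|^2/4$ with $|\Phi\>$. Averaging the fidelity over the pure states of the subspace gives
\[
1-\delta\le\frac16\sum_i\Big(\Tr[A_i^\dag A_i]+|\Tr A_i|^2\Big)\le\frac{2+4F_{\rm e}}6\,.
\]
This is the familiar bound $F_{\rm e}\ge1-3\delta/2$ \cite{KL}, and so $F_{\rm e}\ge1-\epsilon$. The success probability and the conditional fidelity are both at least $F_{\rm e}$.

\medskip

{\em Case 2: $\delta>2\epsilon/3$.} Put $\eta=\epsilon/3\le1/6$, and let $|\psi\>$ attain the maximum. The compression of $\map E(\psi)$ to the complement of $|\psi\>$ has trace $\delta$. Let $P$ project on $\lfloor d/2\rfloor$ of its eigenvectors with the largest eigenvalues. Since $\lfloor d/2\rfloor\ge(d-1)/2$,
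\[
P|\psi\>=0\,,\qquad \nu:=\Tr[P\,\map E(\psi)]\ge\delta/2\ge\eta\,.
\]
Pick a unit vector $|\phi\>$ in the range of $P$. The rank of $P$ is at most $d/2$, so there is a partial isometry $L$ with $L^\dag L=P$, $PL=0$, and $L|\phi\>=|\psi\>$. The partner is the damping channel
\[
F_0=I-(1-t)P\,,\qquad F_1=sL\,,\qquad t=\frac{1-\eta^2}{1+\eta^2}\,,\qquad s=\frac{2\eta}{1+\eta^2}\,.
\]
Note that $s^2+t^2=1$ and $(1-t)/s=\eta$. The Kraus operators satisfy
\begin{equation}\label{relations}
\begin{aligned}
F_0|\psi\>&=|\psi\>\,,& F_0|\phi\>&=t|\phi\>\,,& L^\dag F_0&=L^\dag\,,& PF_0&=tP\,,\\
F_1|\psi\>&=0\,,& F_1|\phi\>&=s|\psi\>\,,& L^\dag F_1&=sP\,,& PF_1&=0\,.
\end{aligned}
\end{equation}

The sender prepares $(|0\>|\psi\>+\eta|1\>|\phi\>)/\sqrt{1+\eta^2}$ and transmits the second system. The receiver applies the filter
\[
K=\frac1{\sqrt2}\Big[-\eta t\;|0\>\otimes L^\dag\otimes\big(\<0|-\<1|\big)+|1\>\otimes P\otimes\big(t\<0|-\<1|\big)\Big]\,.
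\]
Here the first factor is a new output qubit, the second acts on the particle, and the third on the order qubit. Since $LL^\dag$ and $P$ are orthogonal projectors, $K^\dag K\le I$, and $K$ is an outcome of a valid measurement. The receiver then discards the particle.

By Eq.~(\ref{relations}), the Kraus operators $W_{i1}$ and $W_{i0}$ lead, respectively, to the following vectors of the two qubits and the particle:
\begin{align*}
&\gamma\Big[\big(|00\>+|11\>\big)\otimes PE_i|\psi\>-\eta\,|10\>\otimes\big(L^\dag E_i|\psi\>-PE_i|\phi\>\big)\Big]\,,\\
&\gamma\,\eta\Big[\eta\,|10\>\otimes L^\dag E_i|\phi\>-|11\>\otimes PE_i|\phi\>\Big]\,,
\end{align*}
where
\[
\gamma=\frac{\eta ts}{2\sqrt{1+\eta^2}}\,,\qquad \gamma^2=\frac{\eta^4(1-\eta^2)^2}{(1+\eta^2)^5}\ge\frac{\eta^4}2\,.
\]
The first family of vectors contributes weight $2\nu\gamma^2$ along $|\Phi\>$. Its weight orthogonal to $|\Phi\>$ is at most $4\eta^2\gamma^2$, by the triangle inequality and $\sum_iE_i^\dag E_i=I$. The second family has total weight at most $\eta^2\gamma^2$, because $LL^\dag+P\le I$. Hence the success probability is at least $2\nu\gamma^2\ge\eta^5$, and
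\[
1-\<\Phi|\tau|\Phi\>\le\frac{5\eta^2}{2\nu}\le\frac{5\eta}2<\epsilon\,.
\]

\medskip

To obtain the rate, set $\epsilon=0.15$. Twirling and hashing \cite{BDSW} extract from each heralded pair at least $1-H_2(0.15)-0.15\log3>0.15$ ebits, where $H_2$ is the binary entropy. Thus $Q_2\ge0.15\times(0.05)^5>4\times10^{-8}$. \qed

\section{Limits for constant channels}

Here we establish the restrictions quoted in the main text.

\begin{proposition}\label{unital}
If $\map F(I)=I$, then $\map S(\map D_0,\map F)$ is PPT.
\end{proposition}

{\bf Proof.} By Eq.~(\ref{white}), the partial transpose of the Choi operator is
\[
\sum_{k,l}|k\>\<l|\otimes\map S(\map D_0,\map F)\big(|l\>\<k|\big)=\frac1{2d}\begin{pmatrix}I&G\\G^\dag&I\end{pmatrix},\qquad G=\sum_jF_j\otimes F_j^\dag\,.
\]
Apply the inequality $\|\sum_jA_jB_j\|^2\le\|\sum_jA_jA_j^\dag\|\,\|\sum_jB_j^\dag B_j\|$ with $A_j=F_j\otimes I$ and $B_j=I\otimes F_j^\dag$. It gives $\|G\|\le\|\map F(I)\|=1$, so the block matrix is positive semidefinite. \qed

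\begin{proposition}\label{limits}
Let $\map E(\rho)=\Tr[\rho]\,\sigma$, and let $\map F$ be any channel. Then $P_2(\map S(\map E,\map F))\le1/2$. Moreover, a single use of $\map S(\map E,\map F)$, with local operations and classical communication, cannot herald the state $|\Phi\>$ exactly.
\end{proposition}

{\bf Proof.} Let $\tau_{RB}$ be the output for an input entangled with a reference $R$. Dephasing the order qubit turns it into the product state $\tau_R\otimes\xi$, where $\xi=(\sigma\otimes|0\>\<0|+\map F(\sigma)\otimes|1\>\<1|)/2$. This state is the equal mixture of $\tau_{RB}$ and a unitary conjugate of it, so $\tau_{RB}\le2\,\tau_R\otimes\xi$. It follows that the mutual information obeys $I(R\!:\!B)\le D(\tau_{RB}\|\tau_R\otimes\xi)\le1$, where $D$ is the relative entropy. The squashed-entanglement bound \cite{TGW} implies $P_2\le\frac12\max I(R\!:\!B)$, which proves the first claim.

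Suppose now that $|\Phi\>$ is heralded exactly. Selecting one successful branch of the protocol, we obtain operators $V:\mathbb C^2\to\mathbb C^d$ and $K_0,K_1:\mathbb C^d\to\mathbb C^2$ such that every operator
\[
K_0E_iF_jV+K_1F_jE_iV
\]
is a multiple of the qubit identity, and not all of them vanish. The Kraus operators of $\map E$ can be taken proportional to $|k\>\<l|$, where $|k\>$ runs over the eigenvectors of $\sigma$ with positive eigenvalue and $|l\>$ runs over an orthonormal basis. Fix $k$ and $j$ for which some multiple is non-zero, and put $|p\>=K_0|k\>$ and $|q\>=K_1F_j|k\>$. Then
\[
|p\>\<l|F_jV+|q\>\<l|V=c_l\,I\qquad\text{for all }l\,,
\]
with some $c_l\ne0$. Since the identity has rank two, $|p\>$ and $|q\>$ are linearly independent. Applying both sides to $|p\>$ therefore gives $\<l|V|p\>=0$ and $\<l|F_jV|p\>=c_l$ for all $l$. The first condition says that $V|p\>=0$, and the second then forces every $c_l$ to vanish, a contradiction. \qed

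\end{document}
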